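# Trading Agility for Numbers in Planar Aerial Defense: A Fifth-Power Law for Point Interception

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many low-agility defenders are needed to guarantee interception of an agile, constant-speed pursuer. The engagement is planar, with point capture and perfect information. The defenders choose their launch states and have no speed limit, but have only $\varepsilon$ times the pursuer's acceleration. The evader they protect has $\nu<1$ times the pursuer's speed and is assumed to hold its line of sight exactly fixed. The value $\nu=1$ stands for an unrestricted pursuer. If no contact occurs before a normalized warning time $T$, we prove that the least number of defenders is, up to absolute constant factors,

$$\Phi=\max\Big\{1,\ \min\big\{(T/\varepsilon)^4,\ \nu^3T/\varepsilon^4,\ (\nu/\varepsilon)^5\big\}\Big\}.$$

Thus a finite team always suffices, and at long warning times its size follows a fifth-power law. For $T\le\nu^2/\varepsilon$, the defenders need only accelerate normal to their lines of sight. The lower bound holds for every direction of acceleration and every form of cooperation among them.

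## I. Introduction

Agility is among the most expensive attributes of an interceptor, whereas small drones can be fielded in quantity. A team protecting a high-value vehicle (the evader) from an attacker (the pursuer) would therefore like to know whether many sluggish defenders can replace one agile defender, and at what rate of exchange.

The question arises from the scheme of Bajpai, Sinha, and Kumar [1], which builds on [2]. There, the evader freezes its line of sight (LOS) to the pursuer, and a variable-speed defender accelerates normal to its own LOS. Two features of this scheme favor a weak defender. First, its input enters the LOS dynamics with unit gain, while the pursuer's input is multiplied by the cosine of an aspect angle. Second, the frozen LOS confines the pursuer's heading to a fixed cone. The work in [1] quantifies neither advantage, and simulates one defender with the same acceleration limit as the pursuer.

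Classical results favor the more capable vehicle. Cockayne [3] showed that one constant-speed car can capture another exactly from every initial state only if it has at least as much acceleration. Pontryagin and Mishchenko [4] gave evasion conditions for linear games, and Chernous'ko [5] proved that a faster point evades any finite number of slower ones. On the defensive side, the work in [6] reduced a defender's maneuver requirement through LOS guidance, while that in [7] shared the target's maneuver range among inferior missiles. Team sizes for confining a slower omnidirectional evader were obtained in [8]. Recent studies consider a single inferior guard [9] and the sizing of drone meshes [10]. To our knowledge, it was not known whether any finite team of arbitrarily sluggish defenders can guarantee point interception of a curvature-constrained vehicle that has ample warning.

In this paper, we show that such a team exists and determine its least size up to absolute constants, in the idealized model of Section II. At long warning times the size is of order

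$$\max\left\{1,\ \left(\frac{v_\mathrm E\,a_\mathrm P^{\max}}{v_\mathrm P\,a_\mathrm D^{\max}}\right)^5\right\}$$

if the evader holds the LOS fixed. Against an unrestricted pursuer, the factor $v_\mathrm E/v_\mathrm P$ is absent. This measures the worth of the evader's maneuver in [1].

The construction uses the fact that a constant-speed vehicle cannot accelerate along its velocity. A defender arriving exactly from the side therefore outmaneuvers it for a short time. Providing such a defender for every possible heading costs a factor $\nu/\varepsilon$, and for every along-track position a further factor $(\nu/\varepsilon)^4$. The harder part is to show that no adaptive team does better. For this, we design a pursuer maneuver that is random on many time scales at once.

## II. Problem Formulation

We measure time in units of $v_\mathrm P/a_\mathrm P^{\max}$ and length in units of the pursuer's minimum turn radius. Let $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$. The positions $p$ of the pursuer and $d_1,\dots,d_N$ of the defenders obey

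$$\dot p=e(\gamma),\quad \dot\gamma=a_\mathrm P,\quad |a_\mathrm P|\le1,\quad p(0)=0,\qquad |\ddot d_i|\le\varepsilon, \tag{1}$$

where $\varepsilon=a_\mathrm D^{\max}/a_\mathrm P^{\max}$. *Contact* means $p=d_i$ for some $i$. Collisions among defenders are ignored.

The evader has speed $\nu=v_\mathrm E/v_\mathrm P<1$ and heading $\gamma_\mathrm E$. As in the problem statement of [1], its steering input is not bounded. We assume that it holds the pursuer–evader LOS fixed along the positive horizontal axis. Then $\sin\gamma=\nu\sin\gamma_\mathrm E$, and hence

$$|\sin\gamma(t)|\le\nu. \tag{2}$$

A measurable pursuer control is *admissible* if it satisfies (1) and (2). We assume $|\gamma(0)|<\alpha:=\arcsin\nu$. We also allow $\nu=1$, for which (2) is vacuous and nothing is assumed of the evader. A subscript $y$ denotes a vertical component.

**Definition 1.** A *defense* consists of the defenders' initial positions and velocities, together with a Borel nonanticipative map from admissible pursuer controls to their accelerations. It has *warning time* $T>0$ if no admissible control leads to contact before $T$. It is *successful* if every admissible control leads to contact by a common finite deadline $H$.

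The warning time excludes launching next to the pursuer. The condition is automatic for defenders that start too far away to arrive before $T$.

**Problem.** Determine the least number $N^*(\varepsilon,\nu,T)$ of defenders in a successful defense with warning time $T$.

We shall compare $N^*$ with

$$\Phi=\max\Big\{1,\ \min\big\{(T/\varepsilon)^4,\ \nu^3T/\varepsilon^4,\ (\nu/\varepsilon)^5\big\}\Big\}. \tag{3}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. A constant in a conclusion may depend on those in its hypothesis.

**Lemma 1** ([1, Lemma 1]). For one defender, write $x=p-d=r\,e(\lambda)$ and $h=r^2\dot\lambda$. If $\ddot d=a_\mathrm D\,n(\lambda)$, then

$$\dot h=r\,\big(a_\mathrm P\cos(\gamma-\lambda)-a_\mathrm D\big).$$

*Proof.* Differentiate $h=x\wedge\dot x$ and use $\ddot p=a_\mathrm Pn(\gamma)$. ∎

In a short time $s$, the pursuer can alter its position by order $s^2$ across its track, but only by order $s^3$ along it. We describe this with anisotropic boxes, as in [11]. For $(t,p)\in\mathbb R^3$, set

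$$A_\theta(t,p)=\big(t,\ n(\theta)\cdot p,\ t-e(\theta)\cdot p\big),$$

$$Q_\theta(s)=A_\theta^{-1}\big([-s,s]\times[-s^2,s^2]\times[-s^3,s^3]\big).$$

The volume of $Q_\theta(s)$ is $8s^6$.

**Lemma 2.** Let $0<s\le1$ and $|\theta-\theta'|\le Cs$.

(a) $Q_{\theta'}(s)\subset CQ_\theta(s)$. In particular, $s\,(1,e(\theta'))\in CQ_\theta(s)$.

(b) $(0,z)\in|z|s^{-3}Q_\theta(s)$ for every $z\in\mathbb R^2$.

(c) Integrate $(1,e(\cdot))$ over each third of $[\theta'-s/2,\theta'+s/2]$. The centered parallelepiped with these three half-edges contains $cQ_\theta(s)$.

*Proof.* If $A_{\theta'}X=(A_1,A_2,A_3)$ and $\delta=\theta-\theta'$, then

$$A_\theta X=\big(A_1,\ A_2\cos\delta-(A_1-A_3)\sin\delta,\ A_1(1-\cos\delta)-A_2\sin\delta+A_3\cos\delta\big).$$

This gives (a), and (b) is immediate.

For (c), apply $A_{\theta'}$ and divide the coordinates by $s,s^2,s^3$. The half-edges become the integrals of

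$$\big(1,\ s^{-1}\sin su,\ s^{-2}(1-\cos su)\big)$$

over the thirds of $|u|\le1/2$. They extend continuously to $s=0$. For each $s\in[0,1]$, a nontrivial combination of the three functions has at most two zeros, so it cannot have zero mean on all three thirds. The half-edges are thus linearly independent. Compactness in $s$ and part (a) finish the proof. ∎

The next lemma limits how much small causal corrections can concentrate a random sum.

**Lemma 3.** Let $\mathcal G_0\subset\dots\subset\mathcal G_{J+1}$ be $\sigma$-fields, and let $X_j,Z_j$, $0\le j\le J$, be random vectors in $\mathbb R^3$. Suppose that:

- $Z_j$ is $\mathcal G_j$-measurable;
- $X_j$ is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$;
- $X_j$ is the sum of two independent vectors, one of them uniform on a centered parallelepiped $\Pi_j$.

Then, for every Borel set $B$ and numbers $\beta_j\ge0$,

$$\mathbb P\Big(\sum_{j=0}^JX_j-Z_J\in B,\ \ Z_j-Z_{j-1}\in\beta_j\Pi_j\ \ \forall j\ge1\ \Big|\ \mathcal G_0\Big)\le\frac{|B|}{|\Pi_0|}\prod_{j=1}^J(1+\beta_j)^3.$$

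*Proof.* The density of $X_j$ is $f_j=|\Pi_j|^{-1}\mathbf 1_{\Pi_j}*\mu_j$ for a probability measure $\mu_j$. Put $\bar f_j=|\Pi_j|^{-1}\mathbf 1_{(1+\beta_j)\Pi_j}*\mu_j$. Given $\mathcal G_j$, and on the event $Z_j-Z_{j-1}\in\beta_j\Pi_j$, the increment $X_j-(Z_j-Z_{j-1})$ has density at most $\bar f_j$. Integrating out the increments from last to first bounds the probability by

$$\int_{B+Z_0}f_0*\bar f_1*\dots*\bar f_J.$$

Finally, $f_0\le|\Pi_0|^{-1}$ and $\int\bar f_j=(1+\beta_j)^3$. ∎

## III. Design of the Cooperative Guidance Law

In the terminal phase, a single defender applies the LOS-normal acceleration

$$a_\mathrm D=\varepsilon\,\mathrm{sign}\,\dot\lambda, \tag{4}$$

with the usual equivalent control once $\dot\lambda=0$. We first identify states from which this law succeeds, however small $\varepsilon$ is. Let $\ell=\varepsilon/256$.

**Lemma 4.** Let $\varepsilon\le1$, $e=e(\theta)$, $u=\pm n(\theta)$, and $x=p-d=\xi e+\zeta u$. Suppose that, at some instant,

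$$|\gamma-\theta|\le\ell,\quad \dot d=e+Vu,\quad V\ge\varepsilon,\quad|\xi|\le\ell^3,\quad V\ell/2\le\zeta\le3V\ell.$$

Then (4) produces contact within time $6\ell$, whatever the pursuer does.

*Proof.* Take the instant to be $0$. On $[0,6\ell]$, we have $|\gamma-\theta|\le7\ell$ and $|\dot x+Vu|\le13\ell\le V/2$. Thus $-3V/2\le\dot\zeta\le-V/2$. Initially $|\dot\xi|\le\ell^2/2$, so

$$|h(0)|=|\xi\dot\zeta-\zeta\dot\xi|\le3V\ell^3.$$

The initial angle between $x$ and $u$ is at most $2\ell^2/V\le\ell$.

While this angle is at most $3\ell$, we have $|\cos(\gamma-\lambda)|\le10\ell\le\varepsilon/2$. By Lemma 1, $|h|$ then decreases at rate at least $r\varepsilon/2$, and stays at zero once it gets there. On $[0,\ell/8]$ we have $r\ge V\ell/4$, so $h$ vanishes by time $24\ell^2/\varepsilon<\ell/8$. Until then $|\dot\lambda|\le48\ell/V<1$, so the angle never reaches $3\ell$.

Afterward $x$ stays on a fixed ray. Hence $x=0$ when $\zeta=0$, which happens by time $6\ell$. ∎

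The team's task is to put some defender in such a state, whichever path the pursuer takes.

**Theorem 1.** Consider the engagement (1)–(2). There is an absolute constant $C_1$ such that, for all $\varepsilon,T>0$ and $\nu\in(0,1]$, some successful defense with warning time $T$ has at most $C_1\Phi$ defenders and deadline $C_1\max\{T,\varepsilon\}$. If $\varepsilon\ge\nu$, one defender suffices. If $\varepsilon\ge\nu$ or $T\le\nu^2/\varepsilon$, all accelerations can be taken normal to the respective LOS.

*Proof.* Fix any $w\ge2\nu$. If $\varepsilon\ge\nu$, launch one defender from $(0,-(w+\nu)T)$ with velocity $(\cos\gamma(0),w)$ and acceleration $(-a_\mathrm P\sin\gamma,0)$. Its LOS stays vertical, and contact occurs in $[T,3T]$.

Now let $\varepsilon<\nu$ and $T_*=\nu^2/\varepsilon$. We may assume $T\ge\varepsilon$, since raising $T$ to $\varepsilon$ leaves $\Phi=1$.

*The formation.* Choose headings $\theta_j$, with $\cos\theta_j\ne0$, that form an $\ell$-net of the headings available to the pursuer. Write $e_j=e(\theta_j)$. All defenders start on one horizontal line below the pursuer. Those of group $j$ have velocity

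$$v_j=\Big(\frac{1-w\sin\theta_j}{\cos\theta_j},\ w\Big)=e_j+V_ju_j,\qquad V_j=\frac{w-\sin\theta_j}{|\cos\theta_j|}\ge\nu, \tag{5}$$

where $u_j=\mathrm{sign}(\cos\theta_j)\,n(\theta_j)$. While they coast, the vertical gap $G$ between the pursuer and the line decreases at a rate in $[w-\nu,w+\nu]$.

Let $t_1$ be the first time at which $G=w\ell$. No contact occurs earlier. At $t_1$, select $j$ with $|\gamma-\theta_j|\le\ell$. Suppose that some member of group $j$ has velocity $v_j$ and $|\xi|\le\ell^3$. Since $G=\xi\sin\theta_j+\zeta|\cos\theta_j|$, this member has

$$\frac{\zeta}{V_j}=\frac{w\ell-\xi\sin\theta_j}{w-\sin\theta_j}\in[\ell/2,\,3\ell],$$

and Lemma 4 applies. It remains to provide such a member. Note that $e_j\cdot d(0)$ can be given any value by placing a defender suitably on the line.

*Case $T\le T_*$.* Take $G(0)=w\ell+(w+\nu)T$ and let all defenders coast, so that $t_1\in[T,3T]$. Put $b=\min\{\nu,T\}$. The headings available up to time $3T$ fill an arc of length at most $Cb$, so $Cb/\varepsilon$ groups suffice.

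The function $f_j(t)=e_j\cdot p(t)-t$ satisfies $|\dot f_j|=1-\cos(\gamma-\theta_j)\le Cb^2$, and

$$\xi=f_j(t)-e_j\cdot d(0).$$

Let the values $e_j\cdot d(0)$ in group $j$ form an $\ell^3$-net of $[-Cb^2T,0]$. The total number of defenders is at most $Cb^3T/\varepsilon^4=C\Phi$.

*Case $T>T_*$.* We use $C\nu/\varepsilon$ groups and let them track the pursuer coarsely. For a scalar or vector signal $f$ with $f(0)=0$ and $|\dot f|\le4\nu^2$, define

$$\ddot z=\omega^2(f-z)-2\omega\dot z,\qquad z(0)=\dot z(0)=0,\qquad\omega=1/(8T_*).$$

The signals $\dot z$ and $f-z$ are the convolutions of $\dot f$ with $\omega^2t\exp(-\omega t)$ and $(1+\omega t)\exp(-\omega t)$, respectively. The first kernel has total variation less than $\omega$. Hence

$$|\dot z|\le\sup|\dot f|,\qquad|\ddot z|\le\varepsilon/2,\qquad|f-z|\le64\nu^2T_*.$$

When this filter is switched off, we brake $z$ to rest at rate $\varepsilon/2$, which takes at most $8T_*$.

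If $\nu\le1/2$, filter each $f_j$, noting that $|\dot f_j|\le1-\cos2\alpha=2\nu^2$. Displace group $j$ horizontally from its coasting motion by $z_j/\cos\theta_j$, which respects (1). Take $G(0)=w\ell+(w+\nu)(T+8T_*)$, and switch off when $G=w\ell+8(w+\nu)T_*$. Then $t_1$ comes between $8T_*$ and $24T_*$ later. At that time the velocities are again $v_j$, and

$$\xi=(f_j-z_j)-e_j\cdot d(0),\qquad|f_j-z_j|\le C\nu^2T_*.$$

If $\nu>1/2$, filter $f=p$, displace every defender by $z$, and switch off at time $T$. Up to time $T+8T_*$, we have $|p-z|\le80T_*$. The choice $G(0)=w\ell+w(T+8T_*)+81T_*$ therefore gives $T+8T_*<t_1\le T+CT_*$. At $t_1$ the velocities are $v_j$, and

$$\xi=\big[e_j\cdot(p-z)-t_1\big]-e_j\cdot d(0),$$

where the bracket is within $CT_*\le C\nu^2T_*$ of $-T$.

In both cases, each group needs only an $\ell^3$-net of a known interval of length $C\nu^2T_*$. The total is at most $C\nu^3T_*/\varepsilon^4=C(\nu/\varepsilon)^5$, and contact occurs in $[T,CT]$. ∎

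**Remark 1.** For $\nu<1$ and $w=2\nu$, the launch speeds are at most $\sqrt{1+9\nu^2/(1-\nu^2)}$, regardless of $\varepsilon$. For $\nu=1$, the groups with $\theta_j$ near $\pm\pi/2$ use speeds of order $1/\varepsilon$.

## IV. Design of the Pursuer's Counter-Strategy

We now show that Theorem 1 has the best possible order. We first show that only a defender arriving almost exactly from the side is dangerous. We then construct a path that avoids all such arrivals.

### A. Reduction to Beam Encounters

The following lemma adapts the nested maneuvers of Chernous'ko [5] to the dynamics (1).

**Lemma 5.** Let $\varepsilon\le1/100$, $\delta>0$, and $0<t_0<H$. Fix a defense that makes no contact up to time $t_0$, and a reference control whose heading stays in $[-\alpha+\delta,\alpha-\delta]$. This control can be modified nonanticipatively into an admissible one, changing heading and position by at most $\delta$ on $[0,H]$, so that one of the following holds:

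(i) there is no contact on $[0,H]$;

(ii) at some time in $[t_0,H]$, some relative position $x=p-d_i$ satisfies

$$|x|\le\delta,\qquad|\dot x\cdot e(\gamma)|<4\varepsilon(|\dot x|+\varepsilon). \tag{6}$$

*Proof.* Let $\bar v\ge1$ bound all relative speeds on $[0,H]$, and fix an integer $M>N(1+H/\varepsilon^2)$. We choose radii $r_1>\dots>r_M>0$ and durations $\Delta_k=r_k/\varepsilon^2$. Take $r_1$ smaller than every range at $t_0$, with $\Delta_1\le\varepsilon^2$ and $4\Delta_1(1+H)\le\delta$. With $\tau_k=r_k/(2\bar v)$, require

$$r_{k+1}<\varepsilon\tau_k^2/2,\qquad12\Delta_{k+1}\le\varepsilon\tau_k.$$

Let $t_k$ be the first time in $[t_0,H]$ at which some defender is at range $r_k$. For that defender, put $g=\dot x(t_k)$ and choose a unit vector $u\perp g$ with $u\cdot x(t_k)\ge0$. The pursuer applies

$$a_\mathrm P=\mathrm{sign}\big(u\cdot n(\gamma(t_k))\big)$$

for a time $\Delta_k$. Later maneuvers take priority, and the reference control is used when none is running. The control is changed for a total time of at most $2\Delta_1$, which gives the stated deviations.

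Suppose that (ii) fails. Then $|g|\ge4\varepsilon^2$ and $|u\cdot n(\gamma(t_k))|\ge4\varepsilon$. We bound the range of this defender at time $t_k+s\le H$.

- For $s\le\tau_k$, we have $|x|\ge r_k/2$.
- For $\tau_k\le s\le\Delta_k$, note that $u\cdot\ddot x\ge2\varepsilon$ except during later maneuvers. These last at most $2\Delta_{k+1}$ in total, and $|\ddot x|\le2$ always. Thus $u\cdot x\ge\varepsilon s^2-6\Delta_{k+1}s\ge\varepsilon\tau_k^2/2$.
- For $\Delta_k\le s\le\varepsilon^2$, we have $x\cdot g/|g|\ge-r_k+4\varepsilon^2s-s^2\ge2r_k$.

The defender therefore stays beyond range $r_{k+1}$ for a time $\varepsilon^2$, and triggers no maneuver in that period. Fewer than $M$ maneuvers occur in all, so no range ever falls to $r_M$. ∎

### B. A Multiscale Reference Path

Assume that $\Phi$ exceeds a large absolute constant, so that $\varepsilon/\min\{\nu,T\}$ is small. Let $\sigma=2^K\varepsilon$ and $L=2^\Lambda$, where $K$ and then $\Lambda$ are the largest integers satisfying

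$$\sigma\le\frac{\min\{\nu,T\}}{32},\qquad L\le\min\Big\{\frac{T}{32\sigma},\ \frac\sigma\varepsilon\Big\}.$$

Then $0\le\Lambda\le K$ and

$$(\sigma/\varepsilon)^4L\ge c\,\Phi. \tag{7}$$

By symmetry assume $\gamma(0)\le0$, so that $[\gamma(0),\gamma(0)+\sigma]\subset(-\alpha,\alpha)$. Rotate the axes to make this interval $[0,\sigma]$.

We parametrize the reference path by its accumulated turn angle $\varphi$. Its heading $\theta(\varphi)$ is the triangular wave between $0$ and $\sigma$ with slopes $\pm1$. *Sweep $m$* is the interval $[m\sigma,(m+1)\sigma]$. Time and reference position are

$$S(\varphi)=\big(t(\varphi),q(\varphi)\big)=\int_0^\varphi\rho(\psi)\,\big(1,e(\theta(\psi))\big)\,d\psi, \tag{8}$$

where $\rho$ is the turn radius. The advantage of this parametrization is that $S$ is linear in $\rho$.

For each level $k=-K,\dots,\Lambda$, divide the $\varphi$-axis into consecutive blocks of length $s_k=2^k\sigma$. Cut each block into three parts, according to whether $\theta$ lies in the lower, middle, or upper third of its range on that block. Give every part an independent coefficient, uniform on $[-1,1]$. With $U_k(\varphi)$ the level-$k$ coefficient at $\varphi$, set

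$$\rho=2+\sum_k\eta_kU_k,\qquad\eta_k=\tfrac1{18}\,2^{-\mathrm{dist}(k,\{-K,0,\Lambda\})/2}. \tag{9}$$

Since $\sum\eta_k<1$, we have $1\le\rho\le3$, and the path is admissible.

The pursuer flies this path as modified by Lemma 5. We take $t_0=24L\sigma<T$, any $H\ge T$, and any $\delta\le\varepsilon^3/2$ small enough for that lemma to apply.

Let $\mathcal F_\varphi$ be generated by the coefficients of the blocks that begin strictly before $\varphi$. The modification and the defense are both nonanticipative. Hence each defender's motion up to time $t(\varphi)$ is $\mathcal F_\varphi$-measurable.

Fix one defender. Its predicted space-time position at time $t^*$, and the pursuer's offset from that point, are

$$Z(\varphi,t^*)=\big(t^*,\ d(t)+(t^*-t)\dot d(t)\big)\Big|_{t=t(\varphi)},\qquad Y(\varphi,t^*)=S(\varphi)-Z(\varphi,t^*).$$

The prediction changes slowly, since

$$\Big|\frac{d}{dt}\big[d(t)+(t^*-t)\dot d(t)\big]\Big|\le\varepsilon|t^*-t|. \tag{10}$$

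**Lemma 6.** Fix $\varphi\ge4L\sigma$ and write $Q=Q_{\theta(\varphi)}$. If $t^*$ is measurable with respect to the conditioning $\sigma$-field, then

$$\mathbb P\big(Y(\varphi,t^*)\in CQ(\varepsilon)\mid\mathcal F_{\varphi-4\sigma}\big)\le C(\varepsilon/\sigma)^6, \tag{11}$$

$$\mathbb P\big(Y(\varphi,t^*)\in CQ(\sigma)\mid\mathcal F_{\varphi-4L\sigma}\big)\le CL^{-3}. \tag{12}$$

*Proof.* For (11), let $k$ run from the top level $0$ down to the bottom level $-K$. For (12), let it run from $\Lambda$ down to $0$. Put $\varphi_k=\varphi-4s_k$.

Let $X_k$ be the contribution to $S(\varphi)$ of all coefficients whose blocks begin in $[\varphi_k,\varphi_{k-1})$. For the bottom level, use $[\varphi_k,\varphi)$ instead. Then $X_k$ is independent of $\mathcal F_{\varphi_k}$, and $S(\varphi)-\sum X_k$ is measurable with respect to the conditioning $\sigma$-field.

The interval $[\varphi_k,\varphi-2s_k]$ contains a whole level-$k$ block. Its three coefficients contribute a vector uniform on a parallelepiped $\Pi_k$. By Lemma 2(c),

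$$\Pi_k\supset c\,\eta_kQ(s_k)\quad(k\le0),\qquad\Pi_k\supset c\,\eta_k2^kQ(\sigma)\quad(k\ge0).$$

The second inclusion holds because the block consists of $2^k$ sweeps.

On the event in question, the time coordinate of $Y$ shows that $|t^*-t(\varphi_k)|\le Cs_k$ for all $k$. By (10), each difference $Z(\varphi_k,t^*)-Z(\varphi_{k+1},t^*)$ is a spatial vector of length at most $C\varepsilon s_k^2$. By Lemma 2(b), it lies in $\beta_k\Pi_k$, where

$$\beta_k=\frac{C\varepsilon}{\eta_ks_k}\le C2^{-(k+K)/2}\ \text{ for (11)},\qquad\beta_k=\frac{C\varepsilon2^k}{\eta_k\sigma}\le C2^{-(\Lambda-k)/2}\ \text{ for (12)}.$$

In both cases $\prod(1+\beta_k)^3\le C$. Replacing $Z(\varphi,t^*)$ by the bottom-level prediction enlarges the target box by only a constant factor.

Now apply Lemma 3, with the levels in decreasing order and with $S(\varphi)-\sum X_k$ subtracted from every prediction. For (11), the target has volume at most $C\varepsilon^6$, and $|\Pi_0|\ge c\sigma^6$. For (12), it has volume at most $C\sigma^6$, and $|\Pi_\Lambda|\ge cL^3\sigma^6$. ∎

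### C. The Lower Bound

Say that a defender has a *beam encounter* at $\hat\varphi$ if, at time $\hat t=t(\hat\varphi)$,

$$|q(\hat\varphi)-d(\hat t)|\le\varepsilon^3,\qquad|g\cdot e(\hat\theta)|\le5\varepsilon(|g|+\varepsilon), \tag{13}$$

where $\hat\theta=\theta(\hat\varphi)$, $\hat v=\dot d(\hat t)$, and $g=e(\hat\theta)-\hat v$. Since $\delta\le\varepsilon^3/2$, condition (6) on the flown path implies (13) on the reference path.

**Lemma 7.** Let $R=4L+4$ and $m\ge R$. The event $\mathcal B$ that a given defender has a beam encounter in sweep $m$ satisfies

$$\mathbb P\big(\mathcal B\mid\mathcal F_{(m-R)\sigma}\big)\le C(\varepsilon/\sigma)^4L^{-2}.$$

*Proof.* Put $\varphi'=(m-4)\sigma$ and $\varphi''=\varphi'-4L\sigma=(m-R)\sigma$. On $\mathcal B$, let $\hat V=|\hat v\cdot n(\hat\theta)|$. From (13) and $|g|\le|g\cdot e(\hat\theta)|+\hat V$, we obtain

$$|1-\hat v\cdot e(\hat\theta)|\le C\varepsilon(\hat V+\varepsilon). \tag{14}$$

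*Step 1: rounding the encounter.* Let $s\in\{\varepsilon,\sigma\}$, $W\ge s$, and $\hat V\le CW$. We claim that

$$|\varphi-\hat\varphi|\le Cs,\quad|t^*-\hat t|\le s^2/W\quad\Longrightarrow\quad Y(\varphi,t^*)\in CQ_{\theta(\varphi)}(s). \tag{15}$$

Indeed, $Y(\varphi,t^*)$ equals

$$[S(\varphi)-S(\hat\varphi)]+[S(\hat\varphi)-(\hat t,d(\hat t))]+(\hat t-t^*)(1,\hat v)+[Z(\hat\varphi,t^*)-Z(\varphi,t^*)].$$

The first term lies in the box by (8) and Lemma 2(a). The second and fourth are spatial vectors of length at most $Cs^3$, by (13) and (10). By (14), the $A_{\hat\theta}$-coordinates of the third are at most $s$, $Cs^2$, and $C\varepsilon s^2$ in magnitude. Lemma 2 now gives (15).

*Step 2: locating the encounter time.* Let $(\bar\varphi,\bar L)$ be either $(\varphi'',L)$ or $(\varphi',1)$. Put $\bar t=t(\bar\varphi)$, $\bar v=\dot d(\bar t)$, and $\bar W=\sigma+|\bar v_y|$. On $\mathcal B$, since $\varepsilon L\le\sigma$,

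$$0\le\hat t-\bar t\le C\bar L\sigma,\qquad|\hat v-\bar v|\le C\varepsilon\bar L\sigma\le C\sigma^2.$$

The identity $\hat v_y=(\hat v\cdot n(\hat\theta))\cos\hat\theta+(\hat v\cdot e(\hat\theta))\sin\hat\theta$, together with (14), gives $\hat V\le C\bar W$.

The reference path has vertical speed at most $\sigma$. The first condition in (13) therefore yields

$$\big|d_y(\bar t)+(\hat t-\bar t)\bar v_y-q_y(\bar\varphi)\big|\le C\bar L\sigma^2+C\varepsilon\bar L^2\sigma^2+\varepsilon^3\le C\bar L\sigma^2.$$

Combining the two restrictions on $\hat t$, we find that it lies in an $\mathcal F_{\bar\varphi}$-measurable interval of length at most $C\bar L\sigma^2/\bar W$.

*Step 3: long time scales.* Apply Step 2 at $\varphi''$, and cover the interval by $CL$ grid points $t^*$ with spacing $\sigma^2/\bar W$. By (15), $\mathcal B$ is contained in

$$\mathcal E=\bigcup_{t^*}\big\{Y(\varphi',t^*)\in CQ_{\theta(\varphi')}(\sigma)\big\}\in\mathcal F_{\varphi'}.$$

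By (12), $\mathbb P(\mathcal E\mid\mathcal F_{\varphi''})\le CL^{-2}$.

*Step 4: short time scales.* Now apply Step 2 at $\varphi'$, and put $F(\theta)=1-\bar v\cdot e(\theta)$. Divide sweep $m$ into $\sigma/\varepsilon$ cells of length $\varepsilon$, with left endpoints $\psi_j$ and heading intervals $I_j$. Set

$$W_j=\varepsilon+\frac1\varepsilon\int_{I_j}|F'(\theta)|\,d\theta.$$

On $\mathcal B$ we have $|\hat v-\bar v|\le C\varepsilon\sigma$. Hence $|F(\hat\theta)|\le C\varepsilon(\hat V+\sigma)$ and $\big||F'(\hat\theta)|-\hat V\big|\le C\varepsilon$. For $|u|\le\varepsilon$, the identity

$$F(\hat\theta+u)=1-\cos u+F(\hat\theta)\cos u+F'(\hat\theta)\sin u$$

then gives $|F(\hat\theta+u)|\le C_2\varepsilon\bar W$, with $C_2$ absolute, and $|F'(\hat\theta+u)|\ge\hat V/2-C\varepsilon$.

Call a cell *active* if $|F|\le C_2\varepsilon\bar W$ throughout $I_j$. We have shown that the cell containing $\hat\varphi$ is active and satisfies $\hat V\le CW_j$. Since $F$ has at most two monotone pieces on $[0,\sigma]$, its total variation over the active cells is at most $4C_2\varepsilon\bar W$. Therefore

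$$\sum_{j\text{ active}}W_j\le\sigma+4C_2\bar W\le C\bar W.$$

For each active cell, cover the interval of Step 2 by grid points $t^*$ with spacing $\varepsilon^2/W_j$. The resulting pairs $(\psi_j,t^*)$ are $\mathcal F_{\varphi'}$-measurable, and their number is at most

$$\sum_{j\text{ active}}\Big(1+\frac{C\sigma^2W_j}{\bar W\varepsilon^2}\Big)\le C(\sigma/\varepsilon)^2.$$

By (15), $\mathcal B$ implies $Y(\psi_j,t^*)\in CQ_{\theta(\psi_j)}(\varepsilon)$ for one of these pairs. As $\psi_j-4\sigma\ge\varphi'$, estimate (11) gives $\mathbb P(\mathcal B\mid\mathcal F_{\varphi'})\le C(\varepsilon/\sigma)^4$. This conditional probability vanishes outside $\mathcal E$, so Step 3 completes the proof. ∎

**Theorem 2.** Consider the engagement (1)–(2). There is an absolute constant $c_1>0$ such that the following holds for all $\varepsilon,T>0$ and $\nu\in(0,1]$. For every defense with warning time $T$ and $N<c_1\Phi$ defenders, and every finite $H$, some admissible pursuer control avoids contact on $[0,H]$.

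*Proof.* We may assume $N\ge1$ and $H\ge T$. For small $c_1$, the quantity $\Phi$ is then large enough for the construction above.

Let $P_m$ be the probability that no defender has a beam encounter in sweeps $R,\dots,m-1$, with $P_m=1$ for $m\le R$. This event belongs to $\mathcal F_{m\sigma}$. Lemma 7 gives, for $m\ge R$,

$$P_{m+1}\ge P_m-\chi P_{m-R},\qquad\chi=CN(\varepsilon/\sigma)^4L^{-2}.$$

By (7), $\chi R\le CN/\Phi\le1/4$ if $c_1$ is small.

We show that $P_{m+1}\ge(1-2\chi)P_m$ by the induction familiar from the local lemma [12]. If this holds for all earlier indices, then

$$P_m\ge(1-2\chi)^RP_{m-R}\ge P_{m-R}/2,$$

and the recursion gives it for $m$.

Thus $P_m>0$ for every $m$. Since $\varphi\le t(\varphi)\le3\varphi$ and $t_0\ge3R\sigma$, some choice of coefficients has no beam encounter during $[t_0,H]$. For that choice, alternative (ii) of Lemma 5 is impossible, so there is no contact on $[0,H]$. ∎

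**Remark 2.** A defender with speed at most $1-9\varepsilon$ never satisfies (6). By Lemma 5, for $\varepsilon\le1/100$, no finite team that stays below this speed succeeds with a positive warning time. Numbers can therefore make up for a lack of agility, but not for a lack of both agility and speed.

We now return to the three-party mission.

**Corollary 1.** For all $\varepsilon,T>0$ and $\nu\in(0,1]$,

$$c_1\Phi\le N^*(\varepsilon,\nu,T)\le C_1\Phi.$$

Suppose further that $\nu<1$ and that the evader holds the LOS fixed from an initial range $r_\mathrm{EP}(0)$.

(a) If $\tau>0$ and $r_\mathrm{EP}(0)\ge(1+\nu)\big(C_1\max\{T,\varepsilon\}+\tau\big)$, then at most $C_1\Phi$ defenders with warning time $T$ intercept every admissible pursuer with a time margin of at least $\tau$.

(b) Against any defense with warning time $T$ and fewer than $c_1\Phi$ defenders, some admissible pursuer captures the evader.

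*Proof.* The first claim combines Theorems 1 and 2. With the LOS fixed, the pursuer–evader closing speed is $|e(\gamma)-\nu e(\gamma_\mathrm E)|$, which lies in $[1-\nu,1+\nu]$. In (a), the remaining range at interception is thus at least $(1+\nu)\tau$. For (b), apply Theorem 2 with $H=r_\mathrm{EP}(0)/(1-\nu)$. ∎

## V. Numerical Illustration

We evaluate the formulas for the parameters of [1], namely $v_\mathrm P=375$ m/s, $v_\mathrm E=100$ m/s, and $a_\mathrm P^{\max}=40$ g. Then $\nu=4/15$, and the units of time and length are about $0.96$ s and $358$ m.

While the LOS is held, Theorem 1 shows that one suitably launched defender with $10.7$ g suffices. Below that level, $\Phi$ grows quickly.

| $a_\mathrm D^{\max}$ | $T_*=\nu^2/\varepsilon$, in seconds | $\Phi$ for $T\ge T_*$ |
|---|---|---|
| 5 g | 0.54 | $44$ |
| 2 g | 1.4 | $4.3\times10^3$ |
| 1 g | 2.7 | $1.4\times10^5$ |

The launch speeds need not exceed $490$ m/s. Against an unrestricted pursuer, the values of $\Phi$ at long warning times are larger by the factor $\nu^{-5}\approx740$.

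These values indicate scaling only, since $c_1$ and $C_1$ have not been optimized. They also depend on two idealizations. Holding the LOS against a full-effort turn requires more than the 5 g given to the evader in the simulations of [1]. In addition, the along-track scale $\varepsilon^3$ is only about 6 mm for a 1 g defender, so a practical lethal radius would change the count.

## VI. Conclusions

We determined, up to absolute constants, how many acceleration-limited defenders guarantee point interception of a constant-speed pursuer in the plane. The number is always finite. For sluggish defenders it grows first quartically and then linearly with the warning time, and saturates at order $(\nu/\varepsilon)^5$. At that stage, an evader that holds its LOS fixed is worth as much as multiplying every defender's acceleration by $v_\mathrm P/v_\mathrm E$.

The lower bound also applies to defenders with speed limits or with purely LOS-normal acceleration. It remains open whether LOS-normal acceleration alone attains it when $T\gg\nu^2/\varepsilon$, and whether bounded speeds attain it against an unrestricted pursuer.
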